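# A Symplectic Perspective on Finite Termination of Accelerated Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated gradient flows are usually described by the rate at which they approach a minimizer. In this paper we ask whether they arrive, and where. Suppose that the solution set of a convex problem has nonempty interior, and that the objective grows at least like the $q$-th power of the distance to it. We show that if $q<4$, the flow of the Bregman Lagrangian enters the interior and solves the problem exactly in finite time, from an open dense set of initial states. The exponent $4$ is sharp, and the proof rests on symplectic non-squeezing. Termination holds almost surely if $q<7/2$, and always for polyhedral problems with quadratic growth. For feasibility problems without interior, Nesterov's flow almost surely converges to the relative interior, and so finds strictly complementary solutions of linear programs. In discrete time, the naive Euler discretization inherits generic termination. Nesterov's method, with a small step size, terminates from every starting point in the polyhedral case, but it can fail to terminate on a disc.

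## 1 Introduction

Much of the current understanding of Nesterov's accelerated method [1] comes from continuous time. Su, Boyd and Candès [2] identified its limit as the equation $\ddot X+\frac3t\dot X+\nabla f(X)=0$. Wibisono, Wilson and Jordan [3] derived this equation, with its non-Euclidean and higher-order relatives, from the *Bregman Lagrangian*. In the Euclidean case, polynomial rates are known under growth conditions [4], and the trajectories were recently shown to converge to a minimizer [5, 6].

Less is known about which minimizer is reached, and how. Cabot, Engler and Gadat [7] studied when trajectories with vanishing damping converge if the minimizer is not unique. Attouch et al. [8] proved strong convergence when the solution set has interior. Moursi et al. [9] showed that acceleration does not change the limit on affine-quadratic problems, and gave a planar feasibility problem on which it does.

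Our starting point is a pair of side remarks in [3]. The first is that, in the absence of force, the Bregman Lagrangian has an explicit *natural motion*, which coasts to an arbitrary limit. The second is that the flow is Hamiltonian and preserves volume in phase space. The force vanishes on the solution set, so we may ask: *does an accelerated trajectory eventually become a natural motion?* If it does, then it has solved the problem exactly in finite time. Gradient flow never does this from outside the solution set when $\nabla f$ is locally Lipschitz, because it cannot reach an equilibrium.

We show that the second remark answers the question raised by the first. A trajectory that converges to the boundary of the solution set is confined to a region of phase space that becomes thin in one pair of conjugate directions. A Hamiltonian flow cannot push an open set into such a region. Generic trajectories therefore cross the boundary and stay inside. A related argument shows that Nesterov's flow selects the relative interior of lower-dimensional solution sets, a property usually associated with interior-point methods [10]. To our knowledge, neither conclusion has been obtained before in this generality.

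The same point of view distinguishes between discretizations. The naive Euler scheme was set aside in [3] as unstable. We show that it is stable for small steps when the solution set has interior. Being symplectic, it then retains both the accelerated rate and generic termination. Nesterov's method is not symplectic, and the shape of the solution set matters for it.

Finite termination under Slater's condition is known for methods that reflect or deliberately overshoot [11, 12], and in some cases for Douglas–Rachford splitting [13]. Here the dynamics are the standard ones for smooth minimization. Our arguments also have antecedents in mechanics. Liouville's theorem is used to exclude capture in classical scattering [14], and Sinai [15] showed that a billiard trajectory in a polyhedral cone has finitely many reflections.

Section 2 treats solution sets with interior, and Section 3 those without. Section 4 turns to discrete time, and Section 5 discusses what remains open. The longer proofs are in Appendix A.

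### 1.1 Problem setting

Let $f:\mathbb R^d\to\mathbb R$ be convex with locally Lipschitz gradient. We assume that its minimum is attained and equals $0$, and we write $K=\{x:f(x)=0\}$. We say that $f$ has *growth of order $q$* if on each bounded set there is $\mu>0$ such that
$$f(x)\ge\mu\operatorname{dist}(x,K)^q.$$
This implies growth of every larger order. By convexity it also implies $\|\nabla f(x)\|\ge\mu\operatorname{dist}(x,K)^{q-1}$.

The distance-generating function $h:\mathbb R^d\to\mathbb R$ is smooth, with $\nabla^2h\succeq I$. We write $h^*$ for its conjugate and $D_h$ for its Bregman divergence. The Bregman Lagrangian is
$$\mathcal L(X,V,t)=e^{\alpha_t+\gamma_t}\big(D_h(X+e^{-\alpha_t}V,X)-e^{\beta_t}f(X)\big).$$
We take the ideal scaling with equality, $\dot\beta_t=\dot\gamma_t=e^{\alpha_t}$, and assume $\beta_t\to\infty$. This covers the polynomial and exponential families of [3]. Put $Z=X+e^{-\alpha_t}\dot X$ and use $s=e^{\beta_t}$ as time, with primes denoting $d/ds$. The Euler–Lagrange equation becomes
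$$sX_s'=Z_s-X_s,\qquad \big(\nabla h(Z_s)\big)'=-\nabla f(X_s).\tag{1.1}$$
Nesterov's flow is the case $h=\frac12\|\cdot\|^2$ and $s=t^2/4$.

An *initial state* is a value of $(X,Z)\in\mathbb R^{2d}$ at a fixed time $s_0>0$, or equivalently a position and a velocity. A trajectory *terminates* if $X_s\in K$ for all large $s$. The constants $c,C>0$ may change from line to line and may depend on the trajectory.

## 2 Finite termination of the Bregman flow

### 2.1 Energy and natural motion

For $u\in K$, the energy functional of [3] and its derivative are
$$\mathcal E_u=D_h(u,Z_s)+sf(X_s),\qquad \mathcal E_u'=f(X_s)-\langle\nabla f(X_s),X_s-u\rangle\le0.\tag{2.1}$$
Thus $Z_s$ is bounded and $f(X_s)=O(1/s)$. Since $(sX_s)'=Z_s$, the position is a running average of $Z$, so it is bounded too.

In the rest of this section $K$ has nonempty interior, and we choose the origin so that $B(0,\rho)\subset K$. Applying the gradient inequality at the points of this ball gives
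$$\langle\nabla f(x),x\rangle\ge f(x)+\rho\|\nabla f(x)\|.\tag{2.2}$$
As in [8], it follows that $\mathcal E_0'\le-\rho\|\nabla f(X_s)\|$, so $\nabla f(X_s)$ is integrable. Hence $Z_s$ and $X_s$ converge to a common limit $b\in K$.

Let $\mathcal G$ be the set of initial states for which $b\in\operatorname{int}K$. For such a state, both $X$ and $Z$ lie in $\operatorname{int}K$ at some time $s_1$. Conversely, whenever this happens, uniqueness shows that the rest of the trajectory is the natural motion
$$X_s=b+a/s,\qquad b=Z_{s_1},\quad a=s_1(X_{s_1}-Z_{s_1}),$$
which stays in $\operatorname{int}K$. Therefore $\mathcal G$ is open, and every trajectory starting in $\mathcal G$ terminates.

### 2.2 Generic termination

**Theorem 2.1.** *Suppose that $K$ has nonempty interior and $f$ has growth of order $q$.*

*(a) If $q\le3$, every trajectory satisfies $X_s=b+a/s+o(1/s)$ for some $a\in\mathbb R^d$.*

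*(b) If $q<7/2$, almost every initial state belongs to $\mathcal G$.*

*(c) If $q<4$, the open set $\mathcal G$ is dense.*

*Part (a) fails for every $q>3$. Parts (b) and (c) fail for $q=4$.*

The proof of (a)–(c) is in Appendices A.1–A.3, and its outline is as follows. The momentum of the Bregman Lagrangian is, up to a constant factor,
$$P_s=s\big(\nabla h(Z_s)-\nabla h(X_s)\big).$$
Take $q\ge3$ and put $\kappa=1/(q-2)$. A trajectory with $b\in\partial K$ lies within $O(s^{-\kappa})$ of $\partial K$ and has momentum $O(s^{1-\kappa})$. The product $s^{1-2\kappa}$ tends to zero exactly when $q<4$. These two bounds do not make the volume small, because the tangential momenta may be large. They do make the symplectic capacity small, and this gives (c). For (b) we also control the tangential momenta.

For sharpness, take $d=1$, $h=\frac12x^2$ and $f=\frac1q(x_+)^q$. Then (1.1) reads $(sX)''=-(X_+)^{q-1}$. For $q>3$, the curve $X_s=(\kappa(1-\kappa)/s)^\kappa$ is a solution, and it violates (a). For $q=4$, the classical Emden–Fowler substitution $X_s=s^{-1/2}y(\log s)$ gives
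$$\ddot y=\tfrac14y-y^3\qquad(y>0).$$
The quantity $\frac12\dot y^2-\frac18y^2+\frac14y^4$ is conserved. If it is negative, then $y$ never reaches $0$. This gives a nonempty open set of trajectories that never meet $K$.

### 2.3 Polyhedral solution sets

For polyhedra with quadratic growth, termination has no exceptions. In particular, the next result covers the usual trajectory started from rest at time zero.

**Theorem 2.2.** *If $K$ is a polyhedron with nonempty interior and $f$ has growth of order $2$, then every trajectory terminates.*

*Proof.* Near $b$, the set $K$ coincides with a cone with vertex $b$. So if $x$ is close to $b$ and $\pi$ is its projection onto $K$, then $2\pi-b\in K$. The inequality $\langle\nabla f(x),2\pi-b-x\rangle\le0$ gives
$$\langle\nabla f(x),x-b\rangle\le2\|\nabla f(x)\|\operatorname{dist}(x,K).\tag{2.3}$$

Write $g_s=\nabla f(X_s)$ and $\mathcal E=\mathcal E_b$. By Theorem 2.1(a), $f(X_s)=O(s^{-2})$, so $\mathcal E(s)\to0$. For large $s$, (2.2) gives $\langle g_s,b\rangle\ge\frac\rho2\|g_s\|$. Hence
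$$\frac\rho2\int_s^\infty\|g_\sigma\|\,d\sigma\le\langle\nabla h(Z_s)-\nabla h(b),b\rangle\le C\sqrt{\mathcal E(s)}.$$
For $\sigma\ge s$ we also have $\mu\operatorname{dist}(X_\sigma,K)^2\le\mathcal E(s)/s$. Integrating (2.1) and using (2.3), we obtain
$$\mathcal E(s)\le2\int_s^\infty\|g_\sigma\|\operatorname{dist}(X_\sigma,K)\,d\sigma\le\frac{C}{\sqrt s}\,\mathcal E(s).$$
So $\mathcal E(s)=0$ for large $s$ unless the integrand has already vanished, and in either case $f(X_s)=0$ for large $s$.

We must take care over one point: along a natural motion $Z_s=b$ and $f(X_s)=0$, so $\mathcal E=0$ is consistent with $X_s$ continuing to move inside $K$. ∎

## 3 Solution sets without interior

We now consider a system of convex inequalities $c_i(x)\le0$ through its least-squares objective
$$f(x)=\frac12\sum_{i=1}^m\big(c_i(x)_+\big)^2,\tag{3.1}$$
where each $c_i:\mathbb R^d\to\mathbb R$ is convex and, as before, $\nabla f$ is locally Lipschitz. We assume the *refined Slater condition*: some feasible point satisfies every non-affine inequality strictly. Every feasible system of linear equations and inequalities qualifies. So does a strictly feasible semidefinite system, with the signed distance to the cone as one of the $c_i$.

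The set $K$ may now have any dimension, and the trajectory can oscillate across its affine hull forever. Nevertheless, it avoids the relative boundary in the limit. The proof is in Appendix A.4.

**Theorem 3.1.** *Let $h=\frac12\|\cdot\|^2$, let $f$ be given by (3.1), and assume the refined Slater condition. Every trajectory converges to some $b\in K$, with $f(X_s)=O(s^{-3/2})$. For almost every initial state, $b$ lies in the relative interior of $K$. In that case, every inequality that is strict somewhere on $K$ is strict at $b$, and at $X_s$ for all large $s$.*

For the linear program $\min\{\langle w,x\rangle:Ax=r,\ x\ge0\}$, the optimality conditions form the linear system
$$Ax=r,\qquad A^\top y+v=w,\qquad x\ge0,\qquad v\ge0,\qquad\langle w,x\rangle\le\langle r,y\rangle.\tag{3.2}$$
The Goldman–Tucker theorem [16] states that if (3.2) is solvable, then it has a solution with $x_j+v_j>0$ for every $j$. This gives the following consequence.

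**Corollary 3.2.** *Suppose that the linear program has an optimal solution. From almost every initial state, Nesterov's flow on the least-squares objective of (3.2) converges to a strictly complementary solution.*

Gradient flow lacks this property. On the system $x_1=0$, $x_2\le0$, it converges to the relative boundary whenever it starts with $x_2>0$.

## 4 Termination in discrete time

In this section $\nabla f$ is $L$-Lipschitz, $B(0,\rho)\subset K$, and the step size satisfies $0<\epsilon\le1/L$. A sequence terminates if it eventually stays in $K$.

### 4.1 The naive discretization

For the rate $O(1/t^2)$, the Euler scheme of [3, Section 3.1] is
$$x_{k+1}=\frac2kz_k+\frac{k-2}kx_k,\qquad\nabla h(z_k)=\nabla h(z_{k-1})-2\epsilon k\nabla f(x_k).\tag{4.1}$$
We take $(x_3,z_3)$ as the initial state, since the steps are invertible from then on. Put
$$E_k=D_h(0,z_k)+\epsilon(k+1)(k-2)f(x_k),\qquad R=\max\big\{\|x_3\|,\sqrt{2E_3}\big\}.$$
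Let $\Omega$ be the open set of initial states with $15R\sqrt{\epsilon L}<\rho$. It contains any given bounded set once $\epsilon$ is small enough.

**Theorem 4.1.** *From every initial state in $\Omega$, the sequence $x_k$ converges and $f(x_k)\le E_3/(\epsilon(k+1)(k-2))$. If $f$ has growth of order $q<4$, then $x_k$ terminates, with limit in $\operatorname{int}K$, from an open dense subset of $\Omega$. If $q<7/2$, this subset has full measure in $\Omega$.*

The proof is in Appendix A.5.

### 4.2 Nesterov's method

Let $\tau_k=(k+1)/2$. The classical Euclidean three-sequence method starts from $y_0=z_0$ and sets
$$x_k=\frac1{\tau_k}z_{k-1}+\Big(1-\frac1{\tau_k}\Big)y_{k-1},\qquad y_k=x_k-\epsilon\nabla f(x_k),\qquad z_k=z_{k-1}-\epsilon\tau_k\nabla f(x_k).\tag{4.2}$$
Eliminating $z_k$ gives $x_{k+1}=y_k+\frac{k-1}{k+2}(y_k-y_{k-1})$.

For $\omega\in(0,1]$, call $K$ *$\omega$-wide* if each of its tangent cones contains a ball of radius $\omega$ centered at a unit vector. A polyhedron has finitely many tangent cones, so if it has interior, it is $\omega$-wide for some $\omega$.

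**Theorem 4.2.** *Suppose that $K$ is an $\omega$-wide polyhedron, $f$ has growth of order $2$, and $\epsilon<\omega^2/(4L)$. From every starting point, the method (4.2) satisfies $x_k=y_k\in K$ for all large $k$.*

For example, with such a step size Nesterov's method drives the squared hinge loss of strictly separable data to exactly zero in finitely many steps. The proof is in Appendix A.6.

On a curved set the outcome can be different. The gradient step damps motion normal to the boundary, and the iterates can settle into sliding along the outside of $K$.

**Theorem 4.3.** *Let $K$ be the unit disc in $\mathbb R^2$, let $f=\frac12\operatorname{dist}(\cdot,K)^2$, and let $0<\epsilon<1$. There is a nonempty open set of pairs $(y_1,y_2)$ from which Nesterov's recursion has $y_k\notin K$ for all large $k$.*

The proof is in Appendix A.7. Thus a discretization can match the rate of the flow and still lose generic termination at every step size.

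## 5 Discussion

We have shown that the Hamiltonian structure of an accelerated flow constrains where it ends. The two sharp exponents in Theorem 2.1 have a familiar meaning. Nesterov's equation is the radial form of $\Delta X+\nabla f(X)=0$ in $\mathbb R^4$ (see [7]), and $q=3$ and $q=4$ correspond to the Serrin and Sobolev exponents in that dimension.

Three questions remain open. First, for $7/2\le q<4$ the exceptional set is nowhere dense, but we do not know whether it can have positive measure. Second, the generic results perturb both position and velocity. The perturbation may be arbitrarily small, but we prove termination from exact rest only for polyhedra. Third, we give no bound on the termination time. A tail bound with polynomial dependence on the dimension would turn these results into complexity guarantees.

## A Proofs of results

### A.1 The rate of approach to the limit

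We use one formulation for all three settings. Assume $B(0,\rho)\subset K$. Let $\lambda$ be either Lebesgue measure or a locally finite sum of point masses on $(s_0,\infty)$. A *forced path* is a pair $(X,Z)$, with $X$ locally Lipschitz, such that
$$sX_s'=Z_s-X_s\ \text{ a.e.},\qquad\nabla h(Z_s)=\nabla h(Z_{s_0})-\int_{(s_0,s]}g_\sigma\,d\lambda(\sigma).$$
We require that $\int\|g\|\,d\lambda<\infty$, so that $X$ and $Z$ have a common limit $b$. We also require that $b\in K$, and that for all large $s$,
$$\langle g_s,u-X_s\rangle\le\eta_s\|g_s\|\quad\text{for all }u\in K,\qquad\text{where }0\le\eta_s\to0.\tag{A.1}$$
The trajectories of Section 2 are forced paths with $g_s=\nabla f(X_s)$ and $\eta_s=0$. Define the nondecreasing function
$$\phi(s)=1+\int\min(s,\sigma)\|g_\sigma\|\,d\lambda(\sigma).$$

**Lemma A.1.** *Every forced path satisfies*
$$\|X_s-b\|+\|Z_s-b\|\le C\phi(s)/s,\qquad\phi(s)\le C\big(1+s\operatorname{dist}(X_s,K)\big).$$
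*If $\phi$ is bounded, then $s(X_s-b)$ converges.*

*Proof.* We have $Z_s-b=\int_{(s,\infty)}M_\sigma g_\sigma\,d\lambda$, where $M_\sigma$ is the average of $\nabla^2h^*$ over the segment from $\nabla h(Z_{\sigma-})$ to $\nabla h(Z_\sigma)$. These matrices satisfy $0\prec M_\sigma\preceq I$ and converge to $M=\nabla^2h(b)^{-1}$. Integrating $(s(X_s-b))'=Z_s-b$ gives
$$s(X_s-b)=s_0(X_{s_0}-Z_{s_0})+\int\min(s,\sigma)M_\sigma g_\sigma\,d\lambda.\tag{A.2}$$
This proves the first inequality. By dominated convergence it also proves the last claim.

For the second inequality we may assume $\phi\to\infty$. Any bounded range of $\sigma$ then contributes $o(\phi(s))$ to (A.2). By (A.1), every limit point of $g_\sigma/\|g_\sigma\|$ lies in the normal cone $N$ of $K$ at $b$. Hence $g_\sigma=\nu_\sigma+o(\|g_\sigma\|)$, where $\nu_\sigma$ is the projection of $g_\sigma$ onto $N$. Put
$$\nu(s)=\int\min(s,\sigma)\nu_\sigma\,d\lambda\in N.$$
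Every $\nu\in N$ satisfies $\langle\nu,b\rangle\ge\rho\|\nu\|$, so $\|\nu(s)\|\ge c\phi(s)$ for large $s$. By (A.2), $s(X_s-b)=M\nu(s)+o(\phi(s))$. Since $K$ lies in the half-space $\langle\nu(s),\cdot-b\rangle\le0$, for large $s$ we get
$$s\operatorname{dist}(X_s,K)\ge\frac{\langle\nu(s),M\nu(s)\rangle}{\|\nu(s)\|}-o(\phi(s))\ge c\phi(s).\qquad∎$$

The next step adapts the scalar oscillation argument of Atkinson [17].

**Lemma A.2.** *Suppose also that $g_s=\nabla f(X_s)$, that $f$ has growth of order $q\ge3$, and that $\lambda((s,2s])\ge cs$ for large $s$. Then $\phi(s)=O(s^{1-\kappa})$, where $\kappa=1/(q-2)$.*

*Proof.* We may assume $\phi\to\infty$. For large $s$ and $\sigma\in(s,2s]$, Lemma A.1 gives $\operatorname{dist}(X_\sigma,K)\ge c\phi(s)/s$. Therefore
$$\frac{\phi(s)}s\ge\int_{(s,2s]}\|g_\sigma\|\,d\lambda\ge cs\Big(\frac{\phi(s)}s\Big)^{q-1}.$$
Rearranging gives the claim. ∎

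### A.2 The volume of paths that end on the boundary

For an integer $n\ge\rho$, let $K_n=K\cap B(0,n)$, and let $Q$ be the polar body of $K_n$. The gauge of $K_n$ is $\psi(x)=\max_{\xi\in Q}\langle\xi,x\rangle$. It is $1/\rho$-Lipschitz and equals $1$ on $\partial K_n$. We suppress the dependence of $Q$ and $\psi$ on $n$.

**Lemma A.3.** *Let $2/3<\kappa<1$. There are sets $S_{n,s}\subset\mathbb R^{2d}$, with $\operatorname{vol}(S_{n,s})\to0$ as $s\to\infty$ for each $n$, that have the following property. If a forced path has $b\in\partial K$, $\phi(s)=O(s^{1-\kappa})$ and $\eta_s=O(s^{-\kappa})$, then for some $n$ we have $(X_s,P_s)\in S_{n,s}$ for all $s\ge n$.*

*Proof.* **Step 1: the sets.** Put $\delta_j=n2^{-j\kappa}$ and $m_j=n^22^{j(1-\kappa)}$. Define
$$Q_j(x)=\{\xi\in Q:\langle\xi,x\rangle\ge(1-\delta_j)\psi(x)\},$$
$$T_s(x)=B(0,n)+\sum_{0\le j\le\log_2s}m_j\big(Q_j(x)-Q_j(x)\big).$$
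Let $\xi(x)$ be the maximizer of least norm in the definition of $\psi(x)$. It belongs to every $Q_j(x)$. Set
$$U_s(x)=T_s(x)-[0,n^2s^{1-\kappa}]\,\xi(x),$$
$$S_{n,s}=\{(x,p):|\psi(x)-1|\le ns^{-\kappa},\ p\in U_s(x)\}.$$
Note that $U_s(x)$ is constant along rays from the origin.

**Step 2: the path lies in them.** Lemma A.1 gives $\|X_s-b\|+\|Z_s-b\|=O(s^{-\kappa})$. The momentum satisfies
$$dP_s=-sg_s\,d\lambda+\big[\nabla h(Z_s)-\nabla h(X_s)-\nabla^2h(X_s)(Z_s-X_s)\big]\,ds.$$
The bracket is $O(s^{-2\kappa})$, which is integrable. So for any fixed $s_1$,
$$P_s=O(1)-\int_{(s_1,s]}\sigma g_\sigma\,d\lambda.\tag{A.3}$$

Take $n>\|b\|$, so that $\psi(b)=1$. When $g_\sigma\ne0$, write $g_\sigma=w_\sigma\xi_\sigma$, where $w_\sigma=\max_{u\in K_n}\langle g_\sigma,u\rangle$. Then $\xi_\sigma\in Q$ and $\rho\|g_\sigma\|\le w_\sigma\le n\|g_\sigma\|$. By (A.1), $\langle\xi_\sigma,X_\sigma\rangle\ge1-\eta_\sigma/\rho$. Hence there are $C$ and $s_1\ge1$, independent of $n$, such that
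$$|\psi(X_s)-1|\le Cs^{-\kappa},\qquad\langle\xi_\sigma,X_s\rangle\ge(1-C\sigma^{-\kappa})\psi(X_s)\qquad(s_1\le\sigma\le s).$$

Now take $n$ large. For $\sigma\in(s_1,s]\cap(2^j,2^{j+1}]$ we have $\xi_\sigma\in Q_j(X_s)$. The integral of $\sigma w_\sigma$ over this range is at most $n\phi(2^{j+1})\le m_j$. Its integral over all of $(s_1,s]$ is at most $n\phi(s)\le n^2s^{1-\kappa}$. Substituting $\xi_\sigma=\xi(X_s)+(\xi_\sigma-\xi(X_s))$ in (A.3) gives $P_s\in U_s(X_s)$.

**Step 3: the volume.** We use the logarithmic Laplace transform, in the manner of Klartag [18]. Let
$$F_j(x)=\delta_j\log\int_Qe^{\langle\xi,x\rangle/\delta_j}\,d\xi,$$
and let $\pi$ be the probability density on $Q$ proportional to the integrand. Its mean is $\bar\xi=\nabla F_j(x)\in Q$, and its covariance is $\delta_j\nabla^2F_j(x)$.

Fix $x\in K_n$ and $\xi_0\in Q_j(x)$, so that $\langle\xi_0,x\rangle\ge\psi(x)-\delta_j$. If $\xi$ has density $\pi$, then the midpoint $\zeta=(\xi+\xi_0)/2$ lies in $Q$ and has density
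$$2^d\pi(2\zeta-\xi_0)\le2^de^{\langle\zeta-\xi_0,x\rangle/\delta_j}\pi(\zeta)\le2^de\,\pi(\zeta).$$
By Jensen's inequality, for every $v\in\mathbb R^d$,
$$\tfrac14\langle\xi_0-\bar\xi,v\rangle^2\le\mathbb E\langle\zeta-\bar\xi,v\rangle^2\le2^de\,\delta_j\langle\nabla^2F_j(x)v,v\rangle.\tag{A.4}$$

The numbers $t_j=m_j\sqrt{\delta_j}$ are summable because $\kappa>2/3$. Put $F=\sum_{0\le j\le\log_2s}t_jF_j$ and $A(x)=I+\nabla^2F(x)$. By (A.4) and Cauchy–Schwarz, every $y\in T_s(x)$ satisfies $\langle y,v\rangle\le C_n\langle A(x)v,v\rangle^{1/2}$ for all $v$. Here and below, $C_n\ge1$ is independent of $s$ and $x$.

Thus $T_s(x)$ lies in the ellipsoid $C_nA(x)^{1/2}B(0,1)$, which contains the unit ball. So $U_s(x)$ is covered by at most $C_ns^{1-\kappa}$ translates of twice this ellipsoid. Since $\det A\ge1$, we obtain
$$\operatorname{vol}U_s(x)\le C_ns^{1-\kappa}\det A(x)\qquad(x\in K_n).$$

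The map $x\mapsto x+\nabla F(x)$ is injective, has Jacobian $A$, and moves points by at most $\sum_jt_j/\rho$. Therefore $\int_{K_n}\det A\,dx\le C_n$. Finally, $U_s$ is constant along rays, so with $\delta=ns^{-\kappa}<1$,
$$\operatorname{vol}(S_{n,s})=\big((1+\delta)^d-(1-\delta)^d\big)\int_{K_n}\operatorname{vol}U_s(x)\,dx\le C_ns^{1-2\kappa}\to0.\qquad∎$$

### A.3 Proof of Theorem 2.1

Part (a) follows from Lemmas A.1 and A.2 with $q=3$. For the other parts we may increase $q$ and assume $q>3$.

In the variables $(U,W)=(sX,\nabla h(Z))$, the system (1.1) is Hamiltonian, with Hamiltonian $h^*(W)+sf(U/s)$. At fixed $s$ we have $dU\wedge dW=dX\wedge dP$. Hence the flow map $\Phi_s:(X_{s_0},P_{s_0})\mapsto(X_s,P_s)$ preserves volume. Mollifying $f$ shows that, on any closed ball, $\Phi_s$ is a uniform limit of smooth symplectic embeddings. The change of variables from $(X,Z)$ to $(X,P)$ at time $s_0$ is a diffeomorphism, so we may work in the latter.

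**Part (b).** Here $2/3<\kappa<1$. By Lemmas A.2 and A.3, the complement of $\mathcal G$ is contained in
$$\bigcup_n\bigcap_{s\ge n}\Phi_s^{-1}(S_{n,s}).$$
Each intersection is a null set, because $\Phi_s$ preserves volume.

**Part (c).** Here $1/2<\kappa<1$. We use non-squeezing in the form of Hofer's energy–capacity inequality [19, Chapter 5]:

> Suppose that a ball of radius $r$ in $\mathbb R^{2d}$ embeds symplectically into a set $\mathcal R\subset\mathbb R^{2d}$. If the time-one map of a smooth, compactly supported Hamiltonian $G$ sends $\mathcal R$ to a set disjoint from $\mathcal R$, then $\pi r^2\le\max G-\min G$.

Let $\mathcal B_n$ be the closed set of initial states for which
$$|\psi(X_s)-1|\le ns^{-\kappa}\quad\text{and}\quad\|P_s\|\le ns^{1-\kappa}\qquad\text{for all }s\ge n.$$
By Lemmas A.1 and A.2, these sets cover the complement of $\mathcal G$. By Baire's theorem, it suffices to show that none of them contains a ball.

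Suppose that $\mathcal B_n$ contains a closed ball of radius $r>0$. Put $\delta=2ns^{-\kappa}$ and $m=2ns^{1-\kappa}$, with $s\ge n$ so large that $\delta\le1/6$. A smooth approximation of $\Phi_s$ embeds the ball symplectically into
$$\mathcal R=\{(x,p):|\psi(x)-1|\le\delta,\ \|p\|\le m\}.$$
Choose a smooth convex function $\tilde\psi$ with $|\tilde\psi-\psi|\le\delta$. On $\mathcal R$ we have $\|x\|\le2n$ and
$$\langle\nabla\tilde\psi(x),x\rangle\ge\tilde\psi(x)-\tilde\psi(0)\ge1-3\delta\ge\tfrac12.$$
Hence $\|\nabla\tilde\psi(x)\|\ge1/(4n)$ there.

Let $G=12nm(\tilde\psi(x)-1)$. Its time-one map fixes $x$ and, on $\mathcal R$, shifts $p$ by at least $3m$. It therefore displaces $\mathcal R$. On the compact set swept out by $\mathcal R$ we have $|G|\le24nm\delta$. Cutting $G$ off outside a small neighborhood of that set, we may assume that $G$ has compact support and $|G|\le25nm\delta$. Hofer's inequality gives
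$$\pi r^2\le50nm\delta=200n^3s^{1-2\kappa}.$$
Letting $s\to\infty$ yields a contradiction. ∎

### A.4 Proof of Theorem 3.1

**Step 1: splitting the objective.** Let $I$ be the set of indices $i$ for which $c_i<0$ somewhere on $K$. By averaging, there is a point of $K$ at which all these inequalities are strict. Take it as the origin, and choose $\rho>0$ so that they hold on $B(0,\rho)$.

The remaining $c_i$ are linear and vanish on $K$. Let $V$ be their common kernel. Then $B(0,\rho)\cap V\subset K\subset V$. Write $x=\bar x+x^\perp$ with $\bar x\in V$ and $x^\perp\in V^\perp$. Write $f=f_0+f_1$, where $f_1$ collects the terms with $i\in I$.

If $f_0(x)=0$, then a small positive multiple of $x$ lies in $K$, so $x\in V$. Since $f_0$ is homogeneous of degree two and depends only on $x^\perp$, this gives $\|x^\perp\|\le C\sqrt{f(x)}$. On a bounded set it follows that $c_i(\bar x)\le C\sqrt{f(x)}$ for $i\in I$. By convexity, $(1-\tau)\bar x\in K$ for $\tau=\min\{1,C'\sqrt{f(x)}\}$ with $C'$ large enough. Thus $f$ has growth of order $2$. In particular, $\operatorname{dist}(X_s,K)\to0$ and $X_s^\perp\to0$.

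**Step 2: the motion along $V$ is a forced path.** Inequality (2.2) holds for $f_1$, and $\langle\nabla f_0(x),x\rangle\ge f_0(x)$. So (2.1) gives $\mathcal E_0'\le-\rho\|\nabla f_1(X_s)\|$. The pair $(\bar X,\bar Z)$ is driven by the projection $g_s$ of $\nabla f_1(X_s)$ onto $V$, which is therefore integrable. Hence $X_s$ converges to some $b\in K$.

Applying (2.2) to $f_1$ once more gives
$$\rho\|\nabla f_1(X_s)\|\le C\|g_s\|+\|X_s^\perp\|\,\|\nabla f_1(X_s)\|.$$
So $\|\nabla f_1(X_s)\|\le C\|g_s\|$ for large $s$. For $u\in K$ we have $\langle\nabla f_1(X_s),u-X_s\rangle\le0$, and hence
$$\langle g_s,u-\bar X_s\rangle\le\langle\nabla f_1(X_s),X_s^\perp\rangle\le C\|X_s^\perp\|\,\|g_s\|.$$
Thus $(\bar X,\bar Z)$ is a forced path in $V$, with $\eta_s=C\|X_s^\perp\|$. Lemma A.1 and quadratic growth now give
$$\|X_s-b\|+\phi(s)/s\le C\Big(1/s+\sqrt{f(X_s)}\Big).\tag{A.5}$$

**Step 3: the rate.** We use an energy of the type found in [4], with (A.5) taking the place of uniqueness of the minimizer. Put
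$$Y=X_s-b,\qquad W=Z_s-b-\tfrac14Y,\qquad\mathcal F=s^{3/2}f(X_s)+\tfrac12s^{1/2}\|W\|^2.$$
Since $sY'=W-\frac34Y$ and $W'=-\nabla f(X_s)-\frac14Y'$, we have
$$\mathcal F'=\tfrac34s^{1/2}\big(2f(X_s)-\langle\nabla f(X_s),Y\rangle\big)+\tfrac3{16}s^{-1/2}\langle W,Y\rangle.$$
The first term is nonpositive, because $\sqrt f$ is convex and vanishes at $b$. For the second, $\|W\|\le s^{-1/4}\sqrt{2\mathcal F}$, and (A.5) gives $\|Y\|\le Cs^{-3/4}(1+\sqrt{\mathcal F})$. Hence $\mathcal F'\le Cs^{-3/2}(1+\mathcal F)$, so $\mathcal F$ is bounded. We conclude that
$$f(X_s)=O(s^{-3/2}),\qquad\phi(s)=O(s^{1/4}),\qquad\|X_s^\perp\|=O(s^{-3/4}),\qquad\|P_s^\perp\|=O(s^{3/4}).$$

**Step 4: the volume.** Suppose that $b$ lies on the relative boundary of $K$. Apply Lemma A.3 in $V$ with $\kappa=3/4$. For some integers $n,n'$ and all $s\ge n$, the state lies in
$$S_{n,s}\times\big\{(x^\perp,p^\perp):\|x^\perp\|\le n's^{-3/4},\ \|p^\perp\|\le n's^{3/4}\big\}.$$
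The second factor has constant volume, so the volume of the product tends to zero. As in Appendix A.3, such initial states form a null set.

Finally, a relative interior point can be written as $b=\theta u$ with $u\in K$ and $0\le\theta<1$. Then $c_i(b)\le(1-\theta)c_i(0)<0$ for all $i\in I$. ∎

### A.5 Proof of Theorem 4.1

Write $g_k=\nabla f(x_k)$, $\lambda_k=2\epsilon k$, $r_k=\lambda_k\|g_k\|$ and $B_k=\epsilon(k+1)(k-2)$. For $k\ge4$,
$$\lambda_k(z_{k-1}-x_k)=B_{k-1}(x_k-x_{k-1}),\qquad B_k\le B_{k-1}+\lambda_k.$$
By (2.2) and convexity,
$$\lambda_k\langle g_k,z_{k-1}\rangle\ge\rho r_k+B_kf(x_k)-B_{k-1}f(x_{k-1}).$$
We have $D_h(0,z)=h(0)+h^*(\nabla h(z))$, and $\nabla h^*$ is $1$-Lipschitz. It follows that
$$E_k-E_{k-1}\le-\rho r_k+\tfrac12r_k^2.$$

Suppose that $E_j\le E_3$ for $3\le j<k$. Then $\|x_j\|,\|z_j\|\le R$ for these $j$. Hence $\|x_k-x_{k-1}\|\le4R/(k-1)$ and $\|g_{k-1}\|\le\sqrt{2Lf(x_{k-1})}\le R\sqrt{L/B_{k-1}}$. Therefore
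$$r_k\le2R\sqrt{\frac{\epsilon Lk}{k-3}}+\frac{8\epsilon LRk}{k-1}\le15R\sqrt{\epsilon L}<\rho.$$
By induction, $E_k\le E_{k-1}-\frac\rho2r_k$ for all $k\ge4$. This proves the rate and shows that $\sum_kr_k<\infty$.

Now put $s_k=\epsilon(k-1)(k-2)$. The first equation of (4.1) becomes
$$s_{k+1}x_{k+1}=s_kx_k+(s_{k+1}-s_k)z_k.$$
So $(x_k,z_k)$ is the value at time $s_k$ of a forced path. This path has $Z_s=z_k$ on $[s_k,s_{k+1})$, and its measure $\lambda$ has mass $\lambda_k$ at $s_k$ for each $k\ge4$. In particular, $x_k$ converges. Since $\lambda((s,2s])/s\to1$, Lemmas A.1–A.3 apply.

In the variables $(U,W)=(s_kx_k,\nabla h(z_k))$, one step is the composition of the two shears
$$U\mapsto U+(s_{k+1}-s_k)\nabla h^*(W),\qquad W\mapsto W-\lambda_{k+1}\nabla f(U/s_{k+1}).$$
Both preserve volume, and both are locally uniform limits of smooth symplectic maps. Appendix A.3 uses no other property of $\Phi_s$, so its arguments apply on $\Omega$ along the times $s_k$. Openness follows as in Section 2.1: once $x_k,z_k\in\operatorname{int}K$, all later iterates lie on the segment between them. ∎

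### A.6 Proof of Theorem 4.2

Write $g_k=\nabla f(x_k)$, $\lambda_k=\epsilon\tau_k$ and $r_k=\lambda_k\|g_k\|$.

**Step 1: convergence.** We have $z_{k-1}=x_k+(\tau_k-1)(x_k-y_{k-1})$ and $\tau_k(\tau_k-1)\le\tau_{k-1}^2$. By (2.2) and convexity,
$$\lambda_k\langle g_k,z_{k-1}\rangle\ge\rho r_k+\epsilon\tau_k^2f(x_k)-\epsilon\tau_{k-1}^2f(y_{k-1}).$$
Smoothness gives $f(y_k)\le f(x_k)-\frac\epsilon2\|g_k\|^2$. Hence the standard energy $\frac12\|z_k\|^2+\epsilon\tau_k^2f(y_k)$ decreases by at least $\rho r_k$ at step $k$. So $\sum_kr_k<\infty$ and $z_k$ converges. Since $y_k=(1-1/\tau_k)y_{k-1}+z_k/\tau_k$, all three sequences have the same limit $b\in K$.

**Step 2: a lower bound.** Fix $\omega'$ with $2\sqrt{\epsilon L}<\omega'<\omega$. By wideness, there is a unit vector $v$ such that $\langle\nu,v\rangle\ge\omega\|\nu\|$ for every normal vector $\nu$ of $K$ at $b$. The limit points of $g_j/\|g_j\|$ are such normal vectors, so $\langle g_j,v\rangle\ge\omega'\|g_j\|$ for large $j$. Put $\Sigma_k=\sum_{j\ge k}r_j$. Since $z_{k-1}-b=\sum_{j\ge k}\lambda_jg_j$, we get $\|z_{k-1}-b\|\ge\omega'\Sigma_k$ for large $k$.

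Let $B_k=\lambda_k\tau_{k+1}$ and $F_k=\frac12\|z_{k-1}-b\|^2+B_kf(x_k)$. Using $f(x_k)\ge\|g_k\|^2/(2L)$, we obtain
$$F_k\ge\frac{(\omega'\Sigma_k)^2}2+\frac{r_k^2}{2\epsilon L}\ge\frac{\omega'}{\sqrt{\epsilon L}}\,r_k\Sigma_k.\tag{A.6}$$

**Step 3: an upper bound.** From (4.2),
$$z_j=x_j+\tau_{j+1}(x_{j+1}-x_j)+\epsilon(\tau_{j+1}-1)g_j.$$
Convexity and $\tau_{j+1}-1\le\tau_j$ give
$$\begin{aligned}\tfrac12\|z_{j-1}-b\|^2-\tfrac12\|z_j-b\|^2&=\lambda_j\langle g_j,z_j-b\rangle+\tfrac12r_j^2\\&\le\lambda_j\langle g_j,x_j-b\rangle+B_j\big(f(x_{j+1})-f(x_j)\big)+\tfrac32r_j^2.\end{aligned}$$
By (2.3) and quadratic growth, for large $j$ the first term on the last line is at most $2r_j^2/(\mu\lambda_j)\le\frac12r_j^2$. Also $f(x_j)\le\|g_j\|^2/\mu=o(j^{-2})$, and $B_j$ is increasing. Summing by parts over $j\ge k$, we get for large $k$
$$F_k\le2\sum_{j\ge k}r_j^2.\tag{A.7}$$

Suppose that $r_k>0$ for infinitely many $k$. Since $r_k\to0$, there are arbitrarily large $k$ with $r_k=\max_{j\ge k}r_j>0$. For such $k$, (A.7) gives $F_k\le2r_k\Sigma_k$. This contradicts (A.6), because $\omega'>2\sqrt{\epsilon L}$. Hence $g_k=0$ for all large $k$. ∎

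### A.7 Proof of Theorem 4.3

The gradient step $x\mapsto x-\epsilon\nabla f(x)$ preserves rays from the origin, fixes $K$, and multiplies the distance to $K$ by $1-\epsilon$. It is therefore a homeomorphism. For $k\ge2$ the momentum coefficient $\theta_k=\frac{k-1}{k+2}$ is positive, so each update $(y_{k-1},y_k)\mapsto(y_k,y_{k+1})$ is a homeomorphism of $\mathbb R^4$. It thus suffices to find the required open set at some large index.

Consider pairs with $\langle y_{k-1},y_k\rangle>0$ and $J=\det(y_{k-1},y_k)>0$. Define $(w,w')$ by
$$\|y_k\|=1+wJ^2,\qquad\|y_{k-1}\|=1+w'J^2.$$
Let $(w,w')$ range over a small compact neighborhood of $(w_*,w_*)$, where $w_*=(1-\epsilon)/\epsilon$. The error terms below are uniform on this neighborhood as $J\to0$ and $k\to\infty$.

We have $\|y_k-y_{k-1}\|^2=J^2(1+o(1))$ and
$$\|x_{k+1}\|^2=(1+\theta_k)\|y_k\|^2-\theta_k\|y_{k-1}\|^2+\theta_k(1+\theta_k)\|y_k-y_{k-1}\|^2.$$
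Hence $\|x_{k+1}\|=1+J^2(2w-w'+1+o(1))>1$. The next pair again has positive inner product. Its determinant is $\theta_kJ\|y_{k+1}\|/\|x_{k+1}\|$, which lies in $(0,J)$ and equals $J(1+o(1))$. The update therefore acts by
$$(w,w')\mapsto\big((1-\epsilon)(2w-w'+1),\ w\big)+o(1).$$

The affine map on the right fixes $(w_*,w_*)$, and both of its eigenvalues have modulus $\sqrt{1-\epsilon}<1$. So it sends some small closed ellipse around this point, contained in the positive quadrant, into the interior of that ellipse. The same ellipse is invariant under the true update whenever $k\ge k_1$ and $0<J<J_1$, for suitable $k_1$ and $J_1$.

At index $k_1$, the pairs with positive inner product, $0<J<J_1$, and $(w,w')$ interior to the ellipse form a nonempty open set. From each of them, $\|y_k\|>1$ for all $k\ge k_1$. ∎
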